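# Greedy Feature Selection in Nearly Linear Time via Residual Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy feature selection underlies matching pursuit, linear boosting, forward regression and Gauss–Southwell coordinate descent. With $n$ features and $d$ samples, $k$ greedy steps cost $O(ndk)$ time, because every step scans the data. We show that almost all of these scans can be avoided. First, for every design matrix, smooth convex loss and separable convex regularizer, we implement greedy coordinate descent in total time $\widetilde O(nd+k(\epsilon^{-2}n+d))$. Every selected coordinate has a score within a factor $1-\epsilon$ of the best. Second, we obtain similar bounds for orthogonal matching pursuit and forward regression under a sparse eigenvalue condition. Third, we show that the term $nk$ is essentially necessary for matching pursuit on sparse data, assuming the Orthogonal Vectors hypothesis. The algorithms rest on one inequality: in $\ell$ steps, the residual moves by at most $\sqrt\ell$ times the current best score.

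## 1 Introduction

Greedy selection is one of the oldest ways to fit a sparse model. At each step it scores all features against the current residual and updates the best one. Its versions include matching pursuit [MZ93], orthogonal matching pursuit [PRK93], boosting with linear base learners [Fri01], forward regression [DK11], and Gauss–Southwell coordinate descent [NSL+15]. Many guarantees for these methods survive if each selected score is only within a constant *factor* of the best [Tem00, Tro04, NSL+15].

The difficulty is the cost of selection. Updating one coefficient takes $O(d)$ time, but choosing it takes $O(nd)$ time, as much as a full gradient. Nesterov gave this as a reason to choose coordinates at random [Nes12]. A line of work has since tried to make the greedy rule cheap [DRT11, NSL+15, SRJ17, KKSJ19]. These methods need special structure in the data, allow additive error, or have no worst-case guarantee of being nearly greedy. To our knowledge, the following question has remained open.

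*On arbitrary dense data, can every step select a nearly best feature in about $n+d$ time, after nearly linear preprocessing?*

**Our Results.** The answer is yes, in the amortized sense. The informal statements below hide logarithmic factors, including one in the stopping tolerance.

**Theorem 1.1** (Main result, informal version of Theorem 7.3). *For any design matrix, smooth convex loss and separable convex regularizer, $k$ steps of greedy coordinate descent can be performed in time $\widetilde O(nd+k(\epsilon^{-2}n+d))$. With high probability, every step selects a coordinate whose score is at least $1-\epsilon$ times the largest.*

The theorem assumes no incoherence, strong convexity or gap between scores. For constant $\epsilon$, the first $\min\{n,d\}$ steps together cost about as much as reading the matrix. When $n\le d$, a greedy step then costs about as much as a random step.

**Theorem 1.2** (Informal version of Theorem 7.5). *Suppose the smallest $k$-sparse eigenvalue of the normalized design is bounded below by a constant. Then $k$ nearly greedy steps of orthogonal matching pursuit or forward regression take time $\widetilde O(\epsilon^{-2}nd+dk^2)$.*

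The term $dk^2$ is the cost of one QR factorization of the selected columns.

**Theorem 1.3** (Informal version of Theorem 8.1). *Under the Orthogonal Vectors hypothesis, $k$ nearly greedy steps of matching pursuit require time $(nk)^{1-o(1)}$, even if each column has polylogarithmically many nonzero entries.*

On these instances Theorem 7.3 gives $\widetilde O(nk)$, so the two bounds match.

**Roadmap.** Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 explains the ideas. Section 5 proves the inequality for the residual, and Section 6 recalls a sampling estimator. Section 7 gives the data structures and algorithms. Section 8 states the lower bound, and Section 9 concludes.

## 2 Related Work

**Greedy coordinate descent.** Dhillon, Ravikumar and Tewari [DRT11] reduced selection to nearest neighbor search. Karimireddy et al. [KKSJ19] treated composite objectives by inner product search, and [XSS21] did so for Frank–Wolfe. The query exponent of the underlying hashing methods tends to one as the best normalized correlation tends to zero, as happens near an optimum with nonzero residual.

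Nutini et al. [NSL+15] analyzed approximate greedy rules and gave fast exact implementations for suitably sparse problems. Stich, Raj and Jaggi [SRJ17] maintain bounds on the gradient and guarantee progress at least that of uniform selection. The bandit method of [TKL+24] has a cost that depends on the gaps between scores.

**Sparse regression.** CoSaMP [NT09] and stochastic greedy selection [KED+17] save work by changing the selection rule. They guarantee the quality of the final solution under restricted isometry or weak submodularity. Our guarantee concerns every step, so any analysis of a weak greedy rule applies to our output.

**Sampling and maintenance.** Our basic estimator is the $\ell_2$ sampling of Clarkson, Hazan and Woodruff [CHW12]. Applying it to a difference of iterates is due to Carmon et al. [CJST19]. Dyadic schedules appear in continual counting [DNPR10], interior point methods [BLSS20] and variance-reduced Frank–Wolfe [AFKT21].

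The closest data structure is the multilevel matrix-vector maintenance of Carmon, Jambulapati, Jin and Sidford [CJJS24]. Its cost contains a term $n(R/\alpha)^2$, where $R$ is the length of the query path and $\alpha$ is the additive error. For $k$ greedy steps with comparable scores this is of order $nk^2$, and periodic restarts would give about $n\sqrt d$ per step. Our tracker has a similar design. The new ingredients are Lemma 5.2, which replaces path length by a much smaller displacement, and a way to obtain relative error from it.

## 3 Preliminary

### 3.1 Notations

The matrix $A\in\mathbb R^{d\times n}$ has columns $a_1,\dots,a_n$ with $\|a_i\|\le1$, where $\|\cdot\|$ is the Euclidean norm. We write $\operatorname{nnz}$ for the number of nonzero entries and set $N:=\operatorname{nnz}(A)+n+d$. Row and column lists of $A$ can be built in $O(N)$ time.

Arithmetic operations and random draws have unit cost. The parameters $\epsilon,\delta,\xi$ lie in $(0,1)$. The notation $\widetilde O$ hides polylogarithmic factors in $n,d,k,1/\epsilon,1/\delta$ and in the parameters $\Gamma,1/\mu$ introduced below.

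Let $L:=\lceil\log_2(2k)\rceil$. A *dyadic block of level $\ell$* is a set $\{c2^\ell,\dots,(c+1)2^\ell-1\}$ with $c$ a nonnegative integer.

### 3.2 Greedy Methods

Let $\phi(z)=\sum_{l=1}^d\phi_l(z_l)$, where each $\phi_l:\mathbb R\to\mathbb R$ is convex and has a 1-Lipschitz derivative. Other smoothness constants and column norms are handled by rescaling. We use the standard inequality [Nes04, Theorem 2.1.5]
$$
\tfrac12\|\nabla\phi(z')-\nabla\phi(z)\|^2\le\phi(z')-\phi(z)-\langle\nabla\phi(z),z'-z\rangle. \tag{1}
$$

Put $f(x):=\phi(Ax)$. The *residual* at an iterate $x_t$ is $r_t:=\nabla\phi(Ax_t)$, so $\nabla_if(x_t)=\langle a_i,r_t\rangle$.

**Definition 3.1** (Greedy coordinate descent). Let $F(x)=f(x)+\sum_ig_i(x_i)$, with each $g_i$ proper, closed and convex. Start at a point $x_0$ where all $\partial g_i(x_{0,i})$ are nonempty. The score of coordinate $i$ is
$$
\sigma_t(i):=\min_{\zeta\in\partial g_i(x_{t,i})}|\langle a_i,r_t\rangle+\zeta|.
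$$
After selecting $i=i_t$, set $x_{t+1}=x_t+h_te_i$, where
$$
h_t:=\arg\min_h\big\{\langle a_i,r_t\rangle h+\tfrac12h^2+g_i(x_{t,i}+h)\big\}. \tag{2}
$$
We assume that $\phi_l'$, the endpoints of $\partial g_i$ and the scalar minimization (2) each take $O(1)$ time.

This score is the GS-s rule of [NSL+15, KKSJ19]. The definition covers the Lasso, regularized logistic regression and the box-constrained dual of the support vector machine. *Matching pursuit* is the case of unit columns, $g_i=0$, $x_0=0$ and $\phi(z)=\frac12\|z-y\|^2$.

**Definition 3.2** (Selection with refitting). Let $S_t=\{i_0,\dots,i_{t-1}\}$, and let $x_t$ minimize $f$ over vectors supported on $S_t$.

- *Orthogonal matching pursuit* uses the score $\sigma_t(i)=|\langle a_i,r_t\rangle|$.
- *Forward regression* has unit columns and $\phi(z)=\frac12\|z-y\|^2$. Its score is the decrease in $\|r_t\|^2$ caused by adding $i$. For $i\notin S_t$ this equals $\langle a_i,r_t\rangle^2/\nu_t(i)$, where $\nu_t(i)$ is the squared distance from $a_i$ to the span of the selected columns.

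For these two methods only, we assume a known $\mu\in(0,1]$ such that $f$ is $\mu$-strongly convex on every coordinate subspace of dimension at most $k$. For least squares, this says that the Gram matrix of any $k$ columns has smallest eigenvalue at least $\mu$.

### 3.3 Goal

Write $G_t:=\max_i\sigma_t(i)$ for the best score at time $t$.

**Definition 3.3** (Greedy run). An *$(\epsilon,\xi)$-greedy run of length $k$* satisfies $\sigma_t(i_t)\ge(1-\epsilon)G_t$ at every step. It either makes $k$ steps or stops earlier at a time with $G_t\le\xi G_0$.

Our goal is to produce such a run quickly. Only the selection is approximate: the update for the selected feature is exact.

## 4 Technique Overview

**Sampling differences.** By sampling rows, one can estimate all of $A^\top v$ to error $\alpha$ in time about $n\|v\|^2/\alpha^2$. We need $\alpha\approx\epsilon G$, where $G$ is the best score. Taking $v=r_t$ is too expensive, since $\|r_t\|/G$ is unbounded. Estimating each one-step change is cheap, but the errors accumulate. We therefore write $r_t$ as a sum of logarithmically many changes over dyadic time intervals.

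**The residual moves slowly.** If $\ell$ steps each move the residual by $G$, the triangle inequality bounds the displacement by $\ell G$. Estimating that change would cost $n\ell^2/\epsilon^2$. We prove that the displacement is at most $\sqrt\ell\,G$. The cost becomes $n\ell/\epsilon^2$, so each dyadic level costs $n/\epsilon^2$ per step.

**Obtaining relative error.** The best score is unknown and is not monotone. We keep one tracker for each scale $\tau$. We query it only after a coarser tracker has certified that $G_t\le\tau$, so the displacement bound holds between all of its queries. Only logarithmically many scales are in use at once.

## 5 Benchmark: Exact Selection and Its Residuals

### 5.1 Direct Implementation

Computing $A^\top r_t$ at every step takes $O(kN)$ time in total. For matching pursuit, a stored Gram matrix reduces selection to $O(n)$ per step [MZ93]. However, forming that matrix is an $n\times d\times n$ matrix product, and it does not help with nonquadratic losses.

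### 5.2 Analysis of the Residuals

We isolate the property that our data structures need.

**Definition 5.1** (Diffusive process). At each time $t<k$, a *selection process* presents a vector $r_t\in\mathbb R^d$ and 1-Lipschitz functions $\psi_{t,i}:\mathbb R\to\mathbb R$ that can be evaluated in $O(1)$ time. These may depend on the entire past. Its scores are $\sigma_t(i)=\psi_{t,i}(\langle a_i,r_t\rangle)$, and we require $G_t\ge0$.

For $K,\Gamma\ge1$, the process is *$(K,\Gamma)$-diffusive* if, whichever indices are selected,
$$
\|r_t-r_s\|^2\le K(t-s)G_s^2\qquad\text{and}\qquad G_t\le\Gamma G_s\qquad\text{for all }s\le t<k.
$$

The next lemma is related to Jones's convergence proof for projection pursuit [Jon87], which also bounds a cross term between residuals by a best score times a sum of step sizes.

**Lemma 5.2.** *Coordinate descent is $(1,4\sqrt k)$-diffusive. More precisely,*
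$$
\|r_t-r_s\|^2+\sum_{u=s}^{t-1}(|h_u|-G_s)^2\le(t-s)G_s^2. \tag{3}
$$

*Proof.* The optimality condition for (2) is
$$
-\langle a_{i_u},r_u\rangle-h_u\in\partial g_{i_u}(x_{u+1,i_u}). \tag{4}
$$
Thus the subdifferentials remain nonempty, and $\psi_{t,i}(z)=\operatorname{dist}(-z,\partial g_i(x_{t,i}))$ is 1-Lipschitz.

The objective in (2) is 1-strongly convex, and $f$ is 1-smooth along each coordinate. Hence
$$
F(x_{u+1})\le F(x_u)-\tfrac12h_u^2.
$$
Choose $\zeta_i\in\partial g_i(x_{s,i})$ with $\|\nabla f(x_s)+\zeta\|_\infty=G_s$. By (1) and the convexity of the $g_i$,
$$
\begin{aligned}
\tfrac12\|r_t-r_s\|^2
&\le f(x_t)-f(x_s)-\langle\nabla f(x_s),x_t-x_s\rangle\\
&\le F(x_t)-F(x_s)-\langle\nabla f(x_s)+\zeta,x_t-x_s\rangle\\
&\le\sum_{u=s}^{t-1}\big(-\tfrac12h_u^2+G_s|h_u|\big).
\end{aligned}
$$
Completing the squares gives (3).

For the growth bound, put $R=\sqrt k\,G_s$. By (3), $\|r_u-r_s\|\le R$ for $s\le u\le t$, and $|h_u|\le2R$ for $s\le u<t$. If $i$ is not selected during $[s,t)$, then $\sigma_t(i)\le G_s+R\le 2R$. Otherwise, let $u$ be the last time in this interval at which it is selected. By (4),
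$$
\sigma_t(i)\le|\langle a_i,r_t-r_u\rangle-h_u|\le4R. \qquad\blacksquare
$$

**Lemma 5.3.** *In Definition 3.2, put $M_t:=\|A^\top r_t\|_\infty$. For any selections and $s\le t<k$,*
$$
\|r_t-r_s\|^2\le(t-s)M_s^2/\mu,\qquad M_t\le2\sqrt{k/\mu}\,M_s.
$$

*Proof.* Let $z=\|x_t-x_s\|$. The point $x_t$ minimizes $f$ on a coordinate subspace containing $x_s$, so $f(x_t)-f(x_s)\le-\mu z^2/2$. The gradient at $x_s$ vanishes on $S_s$, and $|S_t\setminus S_s|\le t-s$. Therefore (1) gives
$$
\tfrac12\|r_t-r_s\|^2\le-\tfrac\mu2z^2+M_s\sqrt{t-s}\,z\le\frac{(t-s)M_s^2}{2\mu}.
$$
The second claim follows from $M_t\le M_s+\|r_t-r_s\|$. ∎

## 6 Tools from Previous Works

We use the estimator of [CHW12]. Given $v\ne0$, draw a row index $l$ with probability $v_l^2/\|v\|^2$. Define a *row sample* $X\in\mathbb R^n$ by $X_i=A_{li}\|v\|^2/v_l$. Then
$$
\mathbb EX_i=\langle a_i,v\rangle,\qquad
\mathbb EX_i^2=\|v\|^2\sum_{l:\,v_l\ne0}A_{li}^2\le\|v\|^2. \tag{5}
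$$
After $O(\operatorname{nnz}(v))$ preprocessing, each row sample takes $\widetilde O(n)$ time.

**Lemma 6.1.** *A procedure $\mathsf{Estimate}(v,\alpha,\delta)$ returns $w$ with $\|w-A^\top v\|_\infty\le\alpha$, except with probability $\delta$. Its running time is $\widetilde O(\operatorname{nnz}(v)+n(1+\|v\|^2/\alpha^2))$.*

*Proof.* If $v=0$, return zero. Otherwise average $\lceil4\|v\|^2/\alpha^2\rceil$ row samples. By (5) and Chebyshev's inequality, each coordinate is accurate with probability at least $3/4$. Take the coordinatewise median of $O(\log(2n/\delta))$ independent averages, and apply Hoeffding's inequality and a union bound. ∎

Every call uses fresh randomness. The guarantee therefore holds conditionally on the past, even if $v$ depends on earlier answers.

## 7 Data Structures and Main Algorithm

The process keeps the current vector $r_t$ and a log of the sparse increments $r_{u+1}-r_u$. Both data structures read this log. Define
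$$
W(s,t):=\sum_{u=s}^{t-1}\big(1+\operatorname{nnz}(r_{u+1}-r_u)\big),
$$
and let $W$ be the value of this sum over the whole run.

### 7.1 Dynamic Correlation Tracking

A tracker is queried at an increasing, adaptively chosen sequence of times in $\{0,\dots,k-1\}$.

**Algorithm 1: Tracker**

- $\mathsf{Init}(\alpha,\delta)$: Store the parameters.
- $\mathsf{Query}(t)$:
  1. If this is the first query, compute and return $w_t:=A^\top r_t$.
  2. Otherwise, let $B(t)$ be the smallest dyadic block containing $t$ and an earlier query time. Let $\pi(t)$ be the earliest query time in $B(t)$.
  3. Return $w_t:=w_{\pi(t)}+\mathsf{Estimate}(r_t-r_{\pi(t)},\alpha/L,\delta)$.

**Theorem 7.1** (Performance of the tracker). *Let the query times be $t_0<\dots<t_m$. If no call to $\mathsf{Estimate}$ fails, every answer satisfies $\|w_t-A^\top r_t\|_\infty\le\alpha$. If $\|r_t-r_s\|^2\le\rho^2(t-s)$ for all query times $s<t$, the total time is*
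$$
O(N)+\widetilde O\big((1+\rho^2/\alpha^2)\,n\,(t_m-t_0)+W(t_0,t_m)\big).
$$

We prove this in Appendix A.1.

### 7.2 Selection with Relative Error

**Algorithm 2: Selector**

- $\mathsf{Init}(\epsilon,\xi,\delta,\Gamma)$:
  1. Compute $G_0$ exactly, and stop if it is zero.
  2. Set $b=\lceil\log_2\Gamma\rceil$, $J=0$ and $\delta'=\delta/(k(b+1))$.
  3. For $j\in\mathbb Z$, let $\tau_j=2^{-j}G_0$. Let $\mathcal T_j$ be a tracker with parameters $(\epsilon\tau_j/16,\delta')$, created when first needed.
- $\mathsf{Select}(t)$: Set $j=J-b$ and repeat the following.
  1. If $\tau_j\le\xi G_0$, stop the run.
  2. Set $w=\mathcal T_j.\mathsf{Query}(t)$ and $J=\max\{J,j\}$.
  3. If $\max_i\psi_{t,i}(w_i)>\tau_j/4$, return a maximizing index. Otherwise increase $j$ by one.

**Theorem 7.2** (Performance of the selector). *For any $(K,\Gamma)$-diffusive process, with probability at least $1-\delta$, Algorithm 2 produces an $(\epsilon,\xi)$-greedy run of length $k$ and spends time*
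$$
\widetilde O\big(N\log(2/\xi)+K\epsilon^{-2}nk+W\big).
$$

Appendix A.2 contains the proof.

### 7.3 Coordinate Descent with the Data Structure

**Algorithm 3: Fast greedy coordinate descent**

1. Compute $Ax_0$ and $r_0$. Initialize the selector with $\Gamma=4\sqrt k$.
2. For $t=0,\dots,k-1$:
   - Obtain $i_t=\mathsf{Select}(t)$.
   - Compute $\langle a_{i_t},r_t\rangle$ exactly and take the step (2).
   - Update $Ax$ and $r$ on the support of $a_{i_t}$, and log the increment.

**Theorem 7.3** (Formal version of Theorem 1.1). *For every instance of Definition 3.1, with probability at least $1-\delta$, Algorithm 3 produces an $(\epsilon,\xi)$-greedy run of length $k$ in time*
$$
\widetilde O\Big(N\log(2/\xi)+\epsilon^{-2}nk+\sum_t\operatorname{nnz}(a_{i_t})\Big).
$$

*Proof.* By Lemma 5.2, Theorem 7.2 applies with $K=1$. Since $\phi$ is separable, step $t$ changes the residual only on the support of $a_{i_t}$. Outside the selector, the step takes $O(1+\operatorname{nnz}(a_{i_t}))$ time. ∎

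As one consequence, the iteration bound of [NSL+15] becomes a running time bound.

**Corollary 7.4.** *Let $g_i=0$, let $f$ be $\mu_1$-strongly convex in the $\ell_1$ norm with minimum $f^*$, and let $\eta\le1/2$. With probability at least $1-\delta$, we find $x$ with $f(x)-f^*\le\eta(f(x_0)-f^*)$ in time*
$$
\widetilde O\big((N+(n+d)/\mu_1)\log(1/\eta)\big).
$$

*Proof.* Take $\epsilon=1/2$, $k=\lceil4\mu_1^{-1}\ln(1/\eta)\rceil$ and $\xi=\sqrt{\mu_1\eta}$. Strong convexity gives $f(x_t)-f^*\le G_t^2/(2\mu_1)$. Each step decreases $f$ by at least $G_t^2/8$, so it multiplies the error by at most $1-\mu_1/4$.

If the run stops early, the error is at most $\eta G_0^2/2$. This is at most $\eta(f(x_0)-f^*)$, because an exact greedy step from $x_0$ decreases $f$ by at least $G_0^2/2$. ∎

Per factor of $\log(1/\eta)$, the standard bounds on dense data are $nd/\mu_1$ for exact greedy selection and $nd/\mu_2$ for uniform selection. Here $\mu_2$ is the Euclidean strong convexity constant, and $\mu_2/n\le\mu_1\le\mu_2$ [NSL+15]. Strong convexity forces $n\le d$. Thus, up to logarithms, Corollary 7.4 is never worse than either bound and can be smaller by a factor $n$.

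### 7.4 An Extension: Selection with Refitting

**Theorem 7.5** (Formal version of Theorem 1.2). *Consider least squares in Definition 3.2. With probability at least $1-\delta$, an $(\epsilon,\xi)$-greedy run of length $k$ can be produced in time*

- $\widetilde O\big(N\log(2/\xi)+\epsilon^{-2}\mu^{-1}nk+dk^2\big)$ *for orthogonal matching pursuit;*
- $\widetilde O\big(N\log(2/\xi)+\epsilon^{-2}\mu^{-2}(n+d)k+dk^2\big)$ *for forward regression.*

*The first bound holds for general $\phi$ if $dk^2$ is replaced by $dk$ plus the cost of computing the refitted residuals.*

Forward regression also requires tracking the denominators $\nu_t(i)$. Appendix B does this and proves the theorem. It also treats Frank–Wolfe.

## 8 Lower Bound Analysis

In the Orthogonal Vectors problem, we are given $U,V\subseteq\{0,1\}^D$ of size $M$, with $D=\lceil\log^2M\rceil$. We must decide whether $\langle u,v\rangle=0$ for some $u\in U$ and $v\in V$. The *Orthogonal Vectors hypothesis* says that no randomized algorithm does this in time $O(M^{2-c})$ for any $c>0$. On the word RAM it follows from the randomized Strong Exponential Time Hypothesis [Wil05].

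**Theorem 8.1** (Formal version of Theorem 1.3). *Fix $\kappa\in(0,1]$ and $c>0$. Suppose an algorithm produces, with probability at least $2/3$, an $(\epsilon,1/2)$-greedy run of matching pursuit of length $k=\Theta(n^\kappa)$ in time $(nk)^{1-c}\operatorname{poly}(1/\epsilon)$. Then the Orthogonal Vectors hypothesis fails in the same machine model. This holds even if the algorithm handles only rational instances with polylogarithmically many nonzeros per column and $d\le n\operatorname{polylog}n$.*

Taking $\kappa$ small rules out a running time of $\widetilde O(N\operatorname{poly}(1/\epsilon))+\operatorname{poly}(k/\epsilon)$. The reduction appears in Appendix C.

## 9 Conclusion

The residual of coordinate descent moves at most as the square root of time, measured in units of the best score. This lets us implement the greedy rule with relative error in amortized time $\widetilde O(n+d)$ on arbitrary data. For matching pursuit, the dependence on $nk$ is conditionally optimal. For the methods that refit, our bounds depend on a sparse eigenvalue, and we do not know whether this dependence can be removed.

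# Appendix

**Roadmap.** Appendix A analyzes the two data structures. Appendix B handles refitting and Frank–Wolfe. Appendix C proves the lower bound.

## A Omitted Proofs for the Data Structures

### A.1 Proof of Theorem 7.1

**Correctness.** The time $\pi(t)$ is the earliest query in $B(t)$. So either $\pi(t)=t_0$, or $B(\pi(t))$ has a strictly higher level than $B(t)$. These levels lie in $\{1,\dots,L\}$. Hence the chain $t,\pi(t),\pi(\pi(t)),\dots$ reaches $t_0$ in at most $L$ links. The answer at $t_0$ is exact, and each link adds error at most $\alpha/L$.

**Running time.** By minimality of $B(t)$, the half containing $t$ contains no earlier query. Thus $t$ is the earliest query in the right half of $B(t)$, and the map $t\mapsto B(t)$ is injective. Distinct blocks of one level are disjoint. Every integer therefore lies in at most $L$ of the intervals $[\pi(t),t)$, and
$$
\sum_t(t-\pi(t))\le L(t_m-t_0),\qquad
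\sum_tW(\pi(t),t)\le L\,W(t_0,t_m), \tag{6}
$$
where the sums run over the queries after the first.

For each level, we store the earliest query in the most recently visited block, together with its answer. This locates $\pi(t)$ in $O(L)$ time. Summing the logged increments gives $r_t-r_{\pi(t)}$ in $\widetilde O(W(\pi(t),t))$ time. By Lemma 6.1, the whole query costs
$$
\widetilde O\Big(W(\pi(t),t)+n+\frac{nL^2\rho^2(t-\pi(t))}{\alpha^2}\Big).
$$
Sum this using (6) and $m\le t_m-t_0$, and add $O(N)$ for the first query. ∎

### A.2 Proof of Theorem 7.2

**Failure probability.** At the start of a call to $\mathsf{Select}$, no tracker with index above $J$ has been queried. First queries are exact, so the call invokes $\mathsf{Estimate}$ at most $b+1$ times. Each invocation fails with conditional probability at most $\delta'$. With probability at least $1-\delta$, none fails during the run.

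Assume this event. Whenever $\mathcal T_j$ is queried, Theorem 7.1 and the Lipschitz property give
$$
|\psi_{t,i}(w_i)-\sigma_t(i)|\le\epsilon\tau_j/16\qquad\text{for all }i. \tag{7}
$$

**Invariant.** We claim that $G_t\le\tau_j$ whenever the loop reaches index $j$ at time $t$. We use induction in order of execution.

At the start of the loop, some $s\le t$ has $G_s\le\tau_J$. For $J=0$ take $s=0$, and otherwise take the time at which index $J$ was reached. Hence $G_t\le\Gamma\tau_J\le\tau_{J-b}$. If the loop passes from $j$ to $j+1$, then (7) gives
$$
G_t\le\tau_j/4+\tau_j/16\le\tau_{j+1}.
$$

**Correctness.** If the run stops, the invariant gives $G_t\le\xi G_0$. If index $i$ is returned at scale $j$, then (7) gives $G_t>\tau_j/4-\tau_j/16>\tau_j/8$. Consequently
$$
\sigma_t(i)\ge G_t-\epsilon\tau_j/8\ge(1-\epsilon)G_t.
$$

**Running time.** Every tracker created has $-b\le j<\log_2(1/\xi)$. Their first queries cost $\widetilde O(N\log(2/\xi))$ in total.

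For two query times $s<t$ of $\mathcal T_j$, the invariant and Definition 5.1 give $\|r_t-r_s\|^2\le K\tau_j^2(t-s)$. So Theorem 7.1 applies with $\rho^2/\alpha^2=256K/\epsilon^2$.

Let $s_j$ and $t_j$ be the first and last query times of $\mathcal T_j$. Let $J_u$ be the value of $J$ after time $u$. If $s_j\le u<t_j$, then $j\le J_u$ because the tracker has already been queried. Also $j\ge J_u-b$, because it is queried again and $J$ never decreases. Each step thus belongs to at most $b+1$ of the intervals $[s_j,t_j)$.

Summing Theorem 7.1 over the trackers bounds the remaining cost by $\widetilde O(K\epsilon^{-2}nk+W)$. Evaluating the scores adds $O(n)$ per query, which is within these bounds. ∎

## B Extensions to Refitting and Frank–Wolfe

### B.1 Tracking the Denominators

**Lemma B.1.** *Let orthonormal vectors $q_0,q_1,\dots$ arrive adaptively, and let $\beta\in(0,1)$. With probability at least $1-\delta$, we can maintain $\sum_{u<t}\langle a_i,q_u\rangle^2$ to additive error $\beta$ for all $i$ and all $t<k$. The total time is $\widetilde O(\beta^{-2}(n+d)k)$.*

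*Proof.* Suppose all vectors indexed by a dyadic block $I$ have arrived. Draw fresh uniform signs $\chi_u$ and put $v=\sum_{u\in I}\chi_uq_u$, so that $\|v\|^2=|I|$. Given $v$, let $Y$ and $Y'$ be independent averages of $|I|$ row samples for $v$.

Write $z=\langle a_i,v\rangle$. By (5), $Y_i$ and $Y_i'$ have conditional mean $z$ and conditional variance at most one. Bessel's inequality gives $\mathbb Ez^2\le1$. Since $z$ is a Rademacher sum, $\mathbb Ez^4\le3$. Hence
$$
\mathbb E[Y_iY_i']=\sum_{u\in I}\langle a_i,q_u\rangle^2,\qquad
\mathbb E[(Y_iY_i')^2]\le\mathbb E(z^2+1)^2\le6.
$$

One trial takes $\widetilde O(|I|(n+d))$ time. Average $\lceil24L^2/\beta^2\rceil$ independent trials, and take the median of $O(\log(2nk/\delta))$ averages. This estimates the block's contribution to error $\beta/L$ for every $i$, except with conditional probability $\delta/(2k)$.

At most $2k$ blocks are completed, and their total length is at most $kL$. Each prefix $\{0,\dots,t-1\}$ is a disjoint union of at most $L$ completed blocks. Adding their estimates proves the lemma. ∎

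### B.2 Proof of Theorem 7.5

For least squares, Gram–Schmidt maintains the residual and an orthonormal basis $q_0,q_1,\dots$ of the selected columns in $O(dk^2)$ total time. For any loss, $W=O(dk)$.

**Orthogonal matching pursuit.** Here $G_t=M_t$. By Lemma 5.3, the process is $(1/\mu,2\sqrt{k/\mu})$-diffusive. Theorem 7.2 gives the claimed bounds.

**Forward regression.** For $i\notin S_t$ and $t<k$,
$$
\nu_t(i)=1-\sum_{u<t}\langle a_i,q_u\rangle^2=\min_w\|a_i-A_{S_t}w\|^2\in[\mu,1].
$$
Apply Lemma B.1 with $\beta=\epsilon\mu/4$ and failure probability $\delta/2$. Clip the resulting estimates $\widehat\nu_t(i)$ to $[\mu,1]$. On success,
$$
1-\epsilon/4\le\widehat\nu_t(i)/\nu_t(i)\le1+\epsilon/4. \tag{8}
$$

Define a surrogate process by $\psi_{t,i}(z)=|z|\sqrt{\mu/\widehat\nu_t(i)}$ for $i\notin S_t$, and $\psi_{t,i}=0$ otherwise. These functions are 1-Lipschitz. The best surrogate score $\widehat G_t$ satisfies $\sqrt\mu M_t\le\widehat G_t\le M_t$, whether or not (8) holds. By Lemma 5.3, the surrogate process is $(\mu^{-2},2\sqrt k/\mu)$-diffusive.

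Run the selector on it with parameters $\epsilon/4$, $\xi/2$ and $\delta/2$. By (8), each true score is within a factor $1\pm\epsilon/4$ of the squared surrogate score divided by $\mu$. Thus every selected index satisfies
$$
\sigma_t(i_t)\ge\frac{(1-\epsilon/4)^3}{1+\epsilon/4}\,G_t\ge(1-\epsilon)G_t.
$$
At an early stop,
$$
G_t\le\frac{1+\epsilon/4}{1-\epsilon/4}\cdot\frac{\xi^2}{4}\,G_0\le\xi G_0.
$$
Adding the costs from Theorem 7.2, Lemma B.1 and Gram–Schmidt finishes the proof. ∎

### B.3 Frank–Wolfe

Consider minimizing $\phi$ over the convex hull of the columns. At a feasible point $z_t$, let $r_t=\nabla\phi(z_t)$ and $\sigma_t(i)=\langle r_t,z_t-a_i\rangle$. Then $G_t$ is the Frank–Wolfe gap. The update is $z_{t+1}=(1-\gamma_t)z_t+\gamma_ta_{i_t}$, where $\gamma_t$ is $\sigma_t(i_t)/4$ clipped to $[0,1]$.

**Theorem B.2.** *With probability at least $1-\delta$, an $(\epsilon,\xi)$-greedy Frank–Wolfe run of length $k$ can be produced in time $\widetilde O(N\log(2/\xi)+k(\epsilon^{-2}n+d))$.*

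*Proof.* The feasible set has diameter at most two, so smoothness gives $\phi(z_{u+1})\le\phi(z_u)-2\gamma_u^2$. For $s\le t$, write $z_t=(1-\lambda)z_s+\lambda z'$, with $z'$ feasible and $0\le\lambda\le\sum_{u=s}^{t-1}\gamma_u$. By (1),
$$
\tfrac12\|r_t-r_s\|^2\le\sum_{u=s}^{t-1}(G_s\gamma_u-2\gamma_u^2)\le(t-s)G_s^2/8.
$$
Convexity gives $\langle r_s,z_t-z_s\rangle\le\phi(z_t)-\phi(z_s)\le0$. Therefore
$$
\sigma_t(i)=\langle r_t-r_s,z_t-a_i\rangle+\langle r_s,z_t-z_s\rangle+\sigma_s(i)\le(\sqrt k+1)G_s.
$$
So the process is $(1,2\sqrt k)$-diffusive, with $\psi_{t,i}(w)=\langle r_t,z_t\rangle-w$. Each update takes $O(d)$ time, and Theorem 7.2 applies. ∎

## C Proof of Theorem 8.1

Split $U$ into $O(M^{1-\kappa})$ groups of size $\Theta(M^\kappa)$. For each group $U'$, we build an instance on which $2|U'|$ steps decide whether $U'\times V$ contains an orthogonal pair.

**Construction.** Set
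$$
m=D+1,\qquad \alpha=\frac1{6m^2},\qquad \theta=\frac1{18m^3},\qquad \epsilon=\frac\theta4.
$$
Then $\alpha/m=3\theta$ and $\alpha^2m=\theta/2$. On $m$ shared coordinates, define $\tilde u=(1,u)$ and $\tilde v=(1,-v)$, so that $\langle\tilde u,\tilde v\rangle=1-\langle u,v\rangle$.

Let $e_u,e_u',e_u''$ for $u\in U'$ and $e_v$ for $v\in V$ be unit vectors on distinct new coordinates. The columns are
$$
\begin{aligned}
p_u&=-\alpha\tilde u+\tfrac12e_u+\tfrac12e_u'',\\
q_u&=\tfrac{\alpha}{1+\theta}\tilde u+\tfrac12e_u'+c_ue_u'',\qquad c_u=-4\theta+\tfrac{2\alpha^2\|\tilde u\|^2}{1+\theta},\\
a_v&=\tfrac1m\tilde v+\tfrac12e_v.
\end{aligned}
$$
The choice of $c_u$ gives $\langle p_u,q_u\rangle=-2\theta$ and $|c_u|\le4\theta$.

All these columns have norm below one, and their entries are multiples of $1/Q$ for an integer $Q=m^{O(1)}$. Pad each column to unit norm with at most $Q^2$ entries equal to $1/Q$, on new coordinates of its own. The target is
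$$
y=2\sum_ue_u+2(1-\theta)\Big(\sum_ue_u'+\sum_ve_v\Big).
$$

**Behavior of a greedy run.** Write $R=y-Ax$. Selecting a column $a$ replaces $R$ by $R-\langle a,R\rangle a$. Suppose that, for some proper subset $P\subset U'$,
$$
R=y-\sum_{u\in P}\big(p_u+(1+\theta)q_u\big). \tag{9}
$$
This holds initially with $P=\emptyset$. The summand for $u$ vanishes on the shared coordinates, so it is orthogonal to every column except $p_u$ and $q_u$. The correlations with $R$ are therefore:

| Column | Correlation |
|---|---|
| $p_u$, $u\notin P$ | $1$ |
| $q_u$, $u\notin P$, and every $a_v$ | $1-\theta$ |
| $p_u$, $u\in P$ | $2\theta(1+\theta)$ |
| $q_u$, $u\in P$ | $0$ |

The next step must select some $p_u$ with $u\notin P$, and it subtracts $p_u$ from $R$. After this step:

- $p_u$ has correlation zero, and $q_u$ has correlation $1+\theta$.
- Every other $p_{u'}$ or $q_{u'}$ has score at most $1+\alpha^2m=1+\theta/2$.
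- $a_v$ has correlation $1+2\theta-3\theta\langle u,v\rangle$. This equals $1+2\theta$ if $u\perp v$, and otherwise lies in $[0,1-\theta]$.

Our choice of $\epsilon$ gives
$$
(1-\epsilon)(1+2\theta)>1+\theta,\qquad(1-\epsilon)(1+\theta)>1+\theta/2.
$$
If $u$ has an orthogonal partner, the next step must therefore select some $a_v$. Otherwise it must select $q_u$, with coefficient $1+\theta$. This restores (9) with $u$ added to $P$.

Throughout these steps $G_t\ge1=G_0$, so the run cannot stop early. Hence a run of length $2|U'|$ selects some $a_v$ if and only if $U'\times V$ contains an orthogonal pair.

**Running time.** Each instance has $n=\Theta(M)$, $k=\Theta(n^\kappa)$ and $1/\epsilon=\operatorname{polylog}M$. Each column has $\operatorname{polylog}M$ nonzero entries, and the instance can be built in $M\operatorname{polylog}M$ time. Run the assumed algorithm $O(\log M)$ times per group and take the majority answer. This decides Orthogonal Vectors with high probability in time
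$$
M^{1-\kappa}\big(M+M^{(1+\kappa)(1-c)}\big)\operatorname{polylog}M=M^{2-\Omega(1)}. \qquad\blacksquare
$$
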